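\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\topic}[1]{\vspace{3mm}\noindent\textsc{#1}}
\newcommand{\refitem}{\vspace{2mm}\noindent}

\title{Quadratic regression without exponential moments:\\ Wishart laws, gamma--Cauchy laws and the exact tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent in $\R^n$, $n\ge2$, and let $S=X+Y$. Suppose that $\E(X|S)=aS$ and that the space of quadratic forms is a direct sum of $k$ subspaces on which $\E(q(X)|S)=b_iq(S)$, with distinct $b_i$. Letac and Weso{\l}owski proved that if $X$ and $Y$ are irreducible and have Laplace transforms on an open set, then $k=2$ and the laws are Wishart on a Euclidean Jordan algebra. We replace the Laplace transforms by the condition $\int_0^\infty R\Pr(|X|>R)^2dR<\infty$ on each variable, which holds when the means are finite. No weaker tail bound suffices: under any bound for which the integral diverges there are atomic solutions, for every $k$ from $2$ to $n(n+1)/2$. We also describe all nondegenerate solutions whose characteristic functions have locally square integrable gradients. They are products of Wishart laws and of new heavy-tailed laws, which are gamma mixtures of symmetric L\'evy laws whose exponents have slope $\pm1$.
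\end{abstract}

\section{Introduction}

Let $V$ be a real linear space of dimension $n\ge 2$ and let $\Q=\Q_1\oplus\cdots\oplus\Q_k$ be a splitting of the space of quadratic forms on $V$ into nonzero subspaces. Consider independent random variables $X$ and $Y$ in $V$, with sum $S$, such that
\begin{equation}\label{reg}
\E(X|S)=aS,\qquad \E(q(X)|S)=b_i\,q(S)\quad (q\in\Q_i,\ i=1,\ldots,k),
\end{equation}
where $a$ is real and $b_1,\ldots,b_k$ are real and distinct. Two Wishart matrices with a common scale parameter have this property, with $k=2$. Letac and Weso{\l}owski (2011, Theorem 3.1) proved the converse for irreducible variables whose Laplace transforms exist on an open set: $k=2$, the space $V$ carries a simple Euclidean Jordan algebra structure, and $X$ and $Y$ are Wishart on its cone.

Condition (\ref{reg}) concerns only the law of $X$ given $S$, and this law can have moments when $X$ has none. Here is an example in $\R^2$. Take four independent variables: $G$ and $G'$ standard gamma with shapes $p$ and $p'$, and $C$ and $C'$ standard Cauchy. Put
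\begin{equation}\label{ex}
X=(G,\,GC),\qquad Y=(G',\,G'C').
\end{equation}
We shall see that these variables are irreducible and satisfy (\ref{reg}), with $\Q_1$ spanned by $x_0^2$ and $x_0x_1$ and with $\Q_2$ spanned by $x_0^2+x_1^2$. They have all moments of order less than one, and they are not Wishart.

Our purpose is to find how much integrability the theorem needs, and what takes its place when there is less. Call $X$ \emph{tame} if its characteristic function has a locally square integrable gradient. This holds, for instance, if $X$ has a density $f$ with $\int|x|^2f(x)^2dx<\infty$, or if
\begin{equation}\label{tail}
\int_0^\infty R\,\Pr(|X|>R)^2\,dR<\infty .
\end{equation}
A finite mean implies (\ref{tail}). Theorem 3.1 describes all tame nondegenerate solutions of (\ref{reg}), irreducible or not. They are products of Wishart laws and of laws modelled on (\ref{ex}). The latter depend on L\'evy exponents on the line with slope $\pm1$, a class for which we have examples but no explicit list. Theorem 3.2 shows that only the Wishart factors remain when both variables satisfy (\ref{tail}). It also shows that (\ref{tail}) is the exact threshold: under any weaker tail bound there are irreducible atomic solutions, and $k$ need not be $2$.

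Sections 5, 6 and 7 contain, in this order, a piece of linear algebra, a regularity result and the construction of the atomic solutions.

\section{Some history of the subject}

\topic{Quadratic regression.} Lukacs (1955) characterized the gamma laws by the independence of sum and quotient. Laha and Lukacs (1960) solved the linear and quadratic regression problem on the line for variables with finite variance. The matrix version of Lukacs' theorem is due to Olkin and Rubin (1962), and it was carried to symmetric cones by Casalis and Letac (1996). Letac and Massam (1998) found the two spaces of quadratic forms for which Wishart laws satisfy (\ref{reg}), and characterized these laws by regression on a given Jordan algebra. Letac and Weso{\l}owski (2008) treated a single regression constant on a hyperplane of $\Q$. Bryc and Letac (2013) studied the regression of the square of a rotation invariant random matrix.

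\topic{Jordan algebras from differential equations.} The theorem of Letac and Weso{\l}owski (2011) rests on the following result of Casalis (1991), which we also use. \emph{If the cumulant function $h$ of an irreducible, non-Dirac random variable is finite on an open set and $h''$ is a homogeneous quadratic function of $h'$, then the variable is Wishart for some simple Euclidean Jordan algebra structure.} Recently Catrina, Derdzinski and Stan (2026) obtained Jordan algebras from a first order system for the Laplace transform of vectors having all moments. Both results start from a smooth transform. In our problem it is routine to pass from exponential moments to finite variances. The difficulty begins below that, where the value $b_i=a$ can no longer be discarded and the equations may fail to be elliptic. Our reference for Jordan algebras is Faraut and Kor\'anyi (1994), written F.-K.

\topic{Cauchy bridges.} It is known that the bridge of a Cauchy process has two finite moments, which are polynomials in the end point; see Hoyle (2010, Proposition 2.9.3). The conditional variance there has a constant term. In (\ref{ex}) the gamma coordinate makes this term homogeneous.

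\topic{Borrowed methods.} Section 5 follows ideas from the theory of positive projections (Effros and St{\o}rmer (1979)), including an inequality of the type of Kadison (1952). Section 6 adapts the energy decay method for continuous solutions of elliptic systems with quadratic growth (see Giaquinta (1983)). The rank one argument in Step 6 below is the two-gradient argument of Ball and James (1987). Section 7 cancels an error by adding pairs of distant and nearly opposite atoms. This device has been used with Fourier modes to build rough solutions of nonlinear equations, for example by Christ (2005) and Lemari\'e-Rieusset (2025).

\section{Main result}

We fix a basis of $V$, which gives Euclidean norms on $V$ and $V^*$. For $q\in\Q$ we write $q(x,y)$ for the polar form, extended bilinearly to complex vectors. The operator $q(\partial)$ on $V^*$ is defined by $q(\partial)e^{\<t,x\>}=q(x)e^{\<t,x\>}$. The characteristic function of $X$ is $\varphi_X(t)=\E e^{i\<t,X\>}$, and its gradient $\varphi_X'$ takes values in the complexification $V_{\mathbb C}$. Thus $X$ is tame if $\varphi_X\in H^1_{\rm loc}(V^*)$. Conditional expectations are absolutely convergent integrals with respect to conditional laws. From now on $C$ denotes a constant which may change from line to line.

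We say that $X$ is \emph{nondegenerate} if it is not concentrated on an affine hyperplane. In that case $|\varphi_X(t)|<1$ for all small $t\ne0$. We say that $X$ is \emph{irreducible} if there is no splitting of $V$ into two nonzero subspaces along which the components of $X$ are independent. Since $n\ge 2$, irreducible variables are nondegenerate.

On a simple Euclidean Jordan algebra with unit $e$, rank $r$, Peirce constant $d$, open cone $\Omega$ and quadratic map $\mathbb P$, the \emph{Wishart law} with scale $\sigma\in\Omega$ and shape $p>0$ is defined by
$$\E e^{-\tr(\theta X)}=\det(e+\mathbb P(\sigma^{1/2})\theta)^{-p},\qquad\theta\in\Omega.$$
By Gindikin's theorem (F.-K., Chapter VII) it exists exactly when $p\in\{\frac d2,\ldots,\frac d2(r-1)\}\cup(\frac d2(r-1),\infty)$. Rank one gives the gamma laws.

Let $\mathcal C$ be the set of even Lipschitz functions $\psi:\R\to[0,\infty)$ such that $|\psi'|=1$ almost everywhere and $e^{-g\psi}$ is a characteristic function for every $g>0$. The function $|t|$ belongs to $\mathcal C$. Given $\nu\geq1$ and $\psi_1,\ldots,\psi_\nu\in\mathcal C$, the \emph{gamma--Cauchy law} on $\R^{1+\nu}$ with shape $p>0$ is the law with characteristic function
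\begin{equation}\label{gc}
\bigl(1-it_0+\psi_1(t_1)+\cdots+\psi_\nu(t_\nu)\bigr)^{-p}.
\end{equation}
It is the law of $(G,Z_1(G),\ldots,Z_\nu(G))$, where $G$ is standard gamma with shape $p$, the $Z_j$ are L\'evy processes with exponents $\psi_j$, and all are independent. Example (\ref{ex}) is the case $\nu=1$, $\psi_1(t)=|t|$.

\head{Theorem 3.1} Let $X$ and $Y$ be independent, nondegenerate and tame random variables in $V$. The following are equivalent.
\begin{enumerate}
\item Condition (\ref{reg}) holds for some $a$, some splitting of $\Q$ with $k\ge1$, and some distinct $b_1,\ldots,b_k$.
\item There are $a\in(0,1)$ and a splitting $V=\bigoplus V_\alpha$ along which $X$ has independent components $X_\alpha$ and $Y$ has independent components $Y_\alpha$, and for each $\alpha$ one of the following holds.
\begin{itemize}
\item[(W)] For some simple Euclidean Jordan algebra structure on $V_\alpha$, the variables $X_\alpha$ and $Y_\alpha$ are Wishart with the same scale.
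\item[(C)] In some basis of $V_\alpha$, the variables $X_\alpha$ and $Y_\alpha$ are gamma--Cauchy with the same functions $\psi_j$.
\end{itemize}
In both cases the shapes $p_\alpha$ and $p'_\alpha$ satisfy $p_\alpha/(p_\alpha+p'_\alpha)=a$.
\end{enumerate}
If these conditions hold and $X$ is irreducible, then there is a single block, $k=2$, and up to numbering $b_1=a(p+1)/(p+p'+1)$. In case (W), $b_2=a(p-\frac d2)/(p+p'-\frac d2)$, and $\Q_1$ and $\Q_2$ are spanned respectively by the forms
$$\tfrac d2\tr^2(xs)+\tr(\mathbb P(x)(s)s)\quad\mbox{and}\quad\tr^2(xs)-\tr(\mathbb P(x)(s)s),\qquad s\in V.$$
In case (C), $b_2=a$ and
\begin{equation}\label{qc}
\Q_1=\operatorname{span}\{x_0^2,\ x_jx_l\ ;\ 0\le j<l\le\nu\},\qquad
\Q_2=\operatorname{span}\{x_0^2+x_j^2\ ;\ 1\le j\le\nu\}.
\end{equation}

\head{Theorem 3.2}
\begin{enumerate}
\item Let $X$ and $Y$ be independent and nondegenerate, and let them satisfy (\ref{reg}). If both satisfy (\ref{tail}), in particular if both have finite means, then Theorem 3.1 applies and every block is of type (W). If moreover $X$ is irreducible, then $k=2$ and $X$ and $Y$ are Wishart on a simple Euclidean Jordan algebra.
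\item Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing with limit $0$, and suppose that $\int_0^\infty R\,\omega(R)^2dR=\infty$. For every $k\in\{2,\ldots,n(n+1)/2\}$ there are independent, identically distributed, irreducible and purely atomic variables $X$ and $Y$, with $\Pr(|X|>R)=O(\omega(R))$, which satisfy (\ref{reg}) with $a=\frac12$ and $k$ distinct constants.
\end{enumerate}

We first translate conditional moments into Fourier transforms. The lemma holds in every dimension $n\geq1$.

\head{Lemma 3.3} Put $p_z=\Pr(X\in z+[0,1)^n)$ for $z\in\mathbb Z^n$. Then $X$ is tame if and only if $\sum|z|^2p_z^2<\infty$. If $X$ and $Y$ are independent and tame, then $S$ is tame and $\E(|X|^2|S)<\infty$ almost surely. Moreover, with $P_S$ the law of $S$, the measures
$$\E(X|S=s)P_S(ds)\quad\mbox{and}\quad\E(q(X,Y)|S=s)P_S(ds)$$
are tempered, and their Fourier transforms are $-i\varphi_X'\varphi_Y$ and $-q(\varphi_X',\varphi_Y')$.

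\head{Proof.} Let $g$ be a Schwartz function whose Fourier transform $\chi$ has compact support. Then $\chi\varphi_X\in H^1$ if and only if $(1+|x|)\,g*P_X\in L^2$. We have
$$(1+|x|)\,|g*P_X(x)|\le C\sum_z(1+|z|)p_z(1+|x-z|)^{-n-1},$$
so the condition on the $p_z$ is sufficient, by Young's inequality. To see that it is necessary, choose $g\ge0$ with $g\ge1$ on $[-1,1]^n$. Then $g*P_X\ge p_z$ on $z+[0,1)^n$.

The variable $S$ is tame because $H^1_{\rm loc}\cap L^\infty$ is an algebra. Define $p'_z$ from $Y$ in the same way. If $|z+z'-w|\le C$, then $1+|z|\le C(1+|w|)(1+|z'|)$. The Cauchy--Schwarz inequality therefore gives
$$\E\bigl(|X|^2;\,S\in w+[0,1)^n\bigr)\le C(1+|w|)\sum_{|z+z'-w|\le C}(1+|z|)p_z\,(1+|z'|)p'_{z'}\le C(1+|w|).$$
Hence $(|X|^2+|Y|^2)(1+|S|)^{-n-2}$ is integrable.

Now take $g$ as above with $g(0)=1$, and multiply the laws of $X$ and $Y$ by $g(\varepsilon x)$. For these finite measures the two formulas follow by differentiation under the integral. Let $\varepsilon\to0$. The measures in the statement converge as tempered distributions, by dominated convergence. The modified transforms are mollifications of $\varphi_X$ and $\varphi_Y$, so they converge in $H^1_{\rm loc}$. This proves the formulas. $\square$

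\head{Proof of Theorem 3.1.} Write $\varphi=\varphi_S$. Under the linear regression we have
\begin{equation}\label{pol}
\E(q(X)|S)=aq(S)-\E(q(X,Y)|S).
\end{equation}

Assume 2. By independence, a product of linear forms on two different blocks has regression constant $a^2$, so it is enough to consider one block. For type (W), see Letac and Massam (1998, Corollary 2.3) for the regressions and Letac and Weso{\l}owski (2011, Theorem 5.2) for the splitting of $\Q$. For type (C), let $f$ be the expression in parentheses in (\ref{gc}) and let $s=p+p'$. Then
$$\varphi_X'\varphi_Y=a\varphi',\qquad q(\varphi_X',\varphi_Y')=pp'q(f')f^{-s-2}.$$
If $q$ is in the space $\Q_2$ of (\ref{qc}), then $q(f')=0$. If $q$ is in $\Q_1$, then $q(\partial)f=0$, so that $q(\partial)\varphi=s(s+1)q(f')f^{-s-2}$. Lemma 3.3 and (\ref{pol}) give (\ref{reg}) with $b_2=a$ and $b_1=a-pp'/(s(s+1))=a(p+1)/(s+1)$.

Now assume 1, and let $B$ be the endomorphism of $\Q$ equal to $b_i$ on $\Q_i$.

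\topic{Step 1. The equations.} By Lemma 3.3 and (\ref{pol}),
\begin{equation}\label{four}
\varphi_X'\varphi_Y=a\varphi',\qquad\varphi_X\varphi_Y'=(1-a)\varphi',\qquad q(\varphi_X',\varphi_Y')=(aq-Bq)(\partial)\varphi .
\end{equation}
Near $0$ this gives $\varphi_X=\varphi^a$ and $\varphi_Y=\varphi^{1-a}$, so $0<a<1$ by nondegeneracy. Put $D=(aI-B)/(a(1-a))$. The last equation shows that $(Dq)(\partial)\varphi\in L^1_{\rm loc}$. Multiplying it by $\varphi$, we get
\begin{equation}\label{basic}
q(\varphi')=\varphi\cdot(Dq)(\partial)\varphi\qquad\mbox{a.e. on }V^*.
\end{equation}
Let $\mathcal N$ be the kernel of $D$ and $\mathcal R$ its range. Then $\Q=\mathcal N\oplus\mathcal R$. Let $\Pi$ be the projection on $\mathcal N$ along $\mathcal R$, let $D^{-1}$ be the inverse of $D$ on $\mathcal R$, and put $T=D^{-1}-I$. On the open set $\{\varphi\ne0\}$, a local logarithm $\kappa$ of $\varphi$ satisfies
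\begin{equation}\label{sys}
q(\kappa')=0\quad(q\in\mathcal N),\qquad r(\partial)\kappa=(Tr)(\kappa')\quad(r\in\mathcal R).
\end{equation}
Here and in Step 2 we use the product rule for $\operatorname{div}(uF)$, where $u$ is continuous and in $H^1_{\rm loc}$, $F\in L^2_{\rm loc}$ and $\operatorname{div}F\in L^1_{\rm loc}$. It follows by mollifying $u$.

\topic{Step 2. Positivity of $\Pi$.} Let $K$ be the closed convex hull of the support of $S$. It has interior points. Let $L$ be the linear space of all $v$ such that $K+\R v=K$. Expanding $q(x+\lambda v)$ for $x\in K$ gives the following fact.
\begin{itemize}
\item[(F)] If $q\ge0$ on $K$, then $q\ge0$ on $L$. If in addition $v\in L$ and $q(v)=0$, then $q(v,\cdot)=0$.
\end{itemize}
Let $S_1,\ldots,S_N$ be independent copies of $S$, with sum $\Sigma_N$. For large $N$ the operator $B_N=(I+(N-1)D)^{-1}$ exists. We have $B_N\to\Pi$, and $NB_N\to D^{-1}$ on $\mathcal R$. By (\ref{basic}),
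$$(Dq)(\partial)\varphi^N=N\varphi^{N-2}\,(q+(N-1)Dq)(\varphi').$$
Replace $q$ by $B_Nq$, and apply Lemma 3.3 to $S_1$ and $\Sigma_N-S_1$. Since $(N-1)DB_N=I-B_N$, this yields $N\E(q(S_1,\Sigma_N-S_1)|\Sigma_N)=(q-B_Nq)(\Sigma_N)$. As $\E(S_1|\Sigma_N)=\Sigma_N/N$, we obtain
\begin{equation}\label{BN}
\E\bigl(q(S_1)+\cdots+q(S_N)\,|\,\Sigma_N\bigr)=(B_Nq)(\Sigma_N).
\end{equation}
Every point of $K$ is a limit of points $x_N$ with $Nx_N$ in the support of $\Sigma_N$. Hence (\ref{BN}) implies:
\begin{itemize}
\item[(P1)] If $q\ge0$ on $V$, then $\Pi q\ge0$ on $K$. If in addition $q\in\mathcal R$, then $D^{-1}q\ge0$ on $K$.
\end{itemize}
We also claim:
\begin{itemize}
\item[(P2)] $\Pi(\ell\ell')=0$ for all $\ell\in L^\perp$ and $\ell'\in V^*$.
\end{itemize}
Suppose first that $\ell+c\ge0$ on $K$ for some constant $c$. Then $\sum_j(\ell(S_j)+c)^2\le(\ell(\Sigma_N)+Nc)^2$. Use (\ref{BN}), divide by $N^2$ and let $N\to\infty$. The form $q=\Pi(\ell^2)$ then satisfies $0\le q\le(\ell+c)^2$ on $K$. So it vanishes on $L$, and by (F) it is a form on $V/L$.

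The image of $K$ in $V/L$ is closed and convex and contains no line. Therefore the image of $S$ has a cumulant function $h$ on some open set. Since $q(\varphi')=0$, Lemma 3.3 gives $\E(q(S_1,S_2)|S_1+S_2)=0$. Multiplying by an exponential and integrating, we find $q(h')=0$. By nondegeneracy $h'$ has an open image, so $q=0$.

The linear forms which are bounded below on $K$ make up a convex cone spanning $L^\perp$. Hence $\Pi(\ell^2)=0$ for every $\ell\in L^\perp$. By (P1), $\Pi((\ell'+\lambda\ell)^2)=\Pi(\ell'^2)+2\lambda\Pi(\ell\ell')$ is nonnegative on $K$ for all real $\lambda$. This proves (P2).

\topic{Step 3. Splitting and regularity.} Let $S^2V$ be the space of quadratic forms on $V^*$, and write $xy$ for the form $\ell\mapsto\ell(x)\ell(y)$. This space is dual to $\Q$ through $\<q,xy\>=q(x,y)$. Let $\Pi^*$ be the adjoint of $\Pi$.

From (P1) and (P2), Proposition 5.1 below produces a splitting $V=U\oplus W_1\oplus\cdots\oplus W_\nu$, with $\nu\geq0$ and projections $E_0,\ldots,E_\nu$, such that $W=\bigoplus W_j\subset L$. For $j\ge1$, the component of $\Pi^*(x^2)$ in $S^2W_j$ is $(E_jx)^2+\Phi_j(E_0x)$. Here $\Phi_j$ is a quadratic map whose values on $E_0K$ are positive semidefinite.

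Equation (\ref{basic}) gives $\Pi^*(\varphi'^{\,2})=0$, and so
\begin{equation}\label{slave}
(E_j\varphi')^2=-\Phi_j(E_0\varphi'),\qquad j=1,\ldots,\nu.
\end{equation}
In particular $|\varphi'|\le C|E_0\varphi'|$, and $U\ne\{0\}$. By (\ref{basic}) we also have $|\varphi\cdot r(\partial)\varphi|\le C|\varphi'|^2$ for each $r\in\mathcal R$. Proposition 6.1 now shows that on $\{\varphi\neq0\}$ the function $\varphi$ is locally Lipschitz and $E_0\varphi'\in W^{1,p}_{\rm loc}$ for all $p<\infty$. By (\ref{sys}), $r(\partial)\kappa$ is locally bounded there for every $r\in\mathcal R$.

\topic{Step 4. The form $q_0(x)=|E_0x|^2$ belongs to $\mathcal R$.} Put $q=\Pi q_0$ and $W^0=\{w\in W;\ q(w)=0\}$. By (P1) and (F), $W^0$ is a subspace, $q$ is a form on $V/W^0$, and $q$ is positive definite on $W/W^0$. So $q+\lambda q_0$ is positive definite on $V/W^0$ for large $\lambda$. Since $q-q_0\in\mathcal R$, Step 3 shows that $(q+\lambda q_0)(\partial)\kappa\in L^p$ near $0$. We take $p>n$.

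This operator is elliptic along the subspace $(W^0)^\perp$ of $V^*$. Fix a small ball centred at $0$ in that subspace. By Fubini's theorem and interior elliptic regularity, for almost every small $t_*\in V^*$ the function $g(t)=\kappa(t_*+t)$ is in $W^{2,p}$ of the ball and satisfies $q(g')=0$. If $t_*$ is small enough, $\operatorname{Re}g(0)$ exceeds the maximum of $\operatorname{Re}g$ on the boundary.

We use Aleksandrov's inequality: for a real function $u$ on a ball of dimension $n'$,
$$\sup u\le\sup_{\rm boundary}u+C\Bigl(\int_{\{u''\le0\}}|\det u''|\Bigr)^{1/n'}.$$
This is Lemma 9.2 of Gilbarg and Trudinger (1983) for $C^2$ functions, and it extends to $W^{2,p}$ by approximation. It follows that $\operatorname{Re}g''$ is negative definite on a set $A$ of positive measure. On $A$ the complex symmetric matrix $g''$ is invertible.

Let $f_q$ be the matrix of $q$. Differentiating $q(g')=0$ gives $g''f_qg'=0$, so $f_qg'=0$ almost everywhere on $A$. The derivative of a Sobolev function vanishes almost everywhere on a level set. Hence $f_qg''=0$ almost everywhere on $A$, and $q=0$.

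For $x\in K$ the form $\Pi^*(x^2)$ is positive semidefinite and is annihilated by $q_0$, so its component in $S^2U$ is zero. With Proposition 5.1(a), this gives
$$\Pi^*(x^2)=\sum_{j\geq1}\bigl((E_jx)^2+\Phi_j(E_0x)\bigr)\qquad\mbox{for all }x\in V.$$
Consequently $\mathcal R$ contains $\ell\ell'$ for all $\ell\in W^\perp$ and $\ell'\in V^*$, and every form in $\mathcal R$ vanishes on each $W_j$.

\topic{Step 5. The component in $U$.} Write $t=(t_0,\tau)\in U^*\times W^*$ and $\partial_0\kappa=E_0\kappa'$. By Steps 3 and 4, $\partial_0\kappa$ is locally Lipschitz on $\{\varphi\neq0\}$. Let $\ell\in W^\perp$. The form $D^{-1}(\ell^2)$ is nonnegative on $K$ by (P1). It lies in $\mathcal R$, so it vanishes on each $W_j$. By (F) it depends only on $E_0x$. Thus (\ref{sys}) contains a closed system
\begin{equation}\label{ode}
\partial_0^2\kappa=\mathbb V(\partial_0\kappa),
\end{equation}
where $\mathbb V$ is a homogeneous quadratic map on $U$. The right side is continuous, so (\ref{ode}) holds in the classical sense for each $\tau$. Along rays in $U^*$ it is an ordinary differential equation. Its solutions are therefore analytic near $t_0=0$ and are determined there by $\kappa(0,\tau)$ and $\partial_0\kappa(0,\tau)$.

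Taking $\tau=0$, we see that $E_0S$ has a cumulant function $h$ near $0$, with $h''=\mathbb V(h')$. Split $E_0S$ into independent irreducible components and apply Casalis' theorem to each. Then $U=\bigoplus U_\alpha$ is a sum of simple Euclidean Jordan algebras. We transport their structures so that each scale is the unit, and we identify $U^*$ with $U$ by the trace form. For some $s_\alpha>0$,
$$e^{h(\theta)}=\prod_\alpha\det(e_\alpha-\theta_\alpha)^{-s_\alpha},\qquad h'(\theta)=\bigl(s_\alpha(e_\alpha-\theta_\alpha)^{-1}\bigr)_\alpha,\qquad\mathbb V(m)=\bigoplus_\alpha\frac{\mathbb P(m_\alpha)}{s_\alpha}.$$
Let $\Omega$ be the open cone of $U$ and $\mathcal T=e-\Omega+iU$. The function $h$ is holomorphic on $\mathcal T$, and $h'$ maps $\mathcal T$ biholomorphically onto an open set.

\topic{Step 6. The components in $W$.} If $\nu=0$ we already know $\varphi$. Otherwise, consider the open set
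$$O=\{\tau\in W^*;\ \varphi(0,\tau)\ne0,\ -i\partial_0\kappa(0,\tau)\in h'(\mathcal T)\}.$$
It contains $0$. In coordinates adapted to $W^*=\bigoplus W_j^*$, let $J$ be the largest open cube centred at $0$ and contained in $O$, possibly $W^*$ itself. For $\tau\in J$ define $\zeta(\tau)\in-\mathcal T$ by $h'(-\zeta(\tau))=-i\partial_0\kappa(0,\tau)$. Uniqueness for (\ref{ode}) gives
\begin{equation}\label{rep}
\varphi(t_0,\tau)=\exp\bigl(h(it_0-\zeta(\tau))+\eta(\tau)\bigr)
\end{equation}
for small $t_0$. Both sides are analytic in $t_0$, since $E_0S$ has exponential moments, so (\ref{rep}) holds on $U^*\times J$. The functions $\zeta$ and $\eta$ are locally Lipschitz and vanish at $0$, and $\zeta(-\tau)=\overline{\zeta(\tau)}$.

Let $\partial_j$ be the gradient in $\tau_j\in W_j^*$, and let $A_j(\tau)$ be the linear map $m\mapsto\partial_j\<\zeta(\tau),m\>$. With $m=h'(it_0-\zeta(\tau))$ we have $E_0\kappa'=im$ and $E_j\kappa'=\partial_j\eta-A_j(\tau)m$. So (\ref{slave}) reads
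$$(\partial_j\eta(\tau)-A_j(\tau)m)^2=\Phi_j(m).$$
For almost every $\tau$ this holds for almost every $t_0$, and hence for all $m\in U_{\mathbb C}$ by analytic continuation. The choice $m=0$ shows that $\eta=0$. The identity then determines $A_j(\tau)$ up to sign, and $A_j(\tau)$ is real because $\Phi_j\ge0$ on $E_0K$. Thus $A_j(\tau)=\epsilon_j(\tau)A_j$, with $\epsilon_j=\pm1$ and a fixed real map $A_j$. By nondegeneracy $A_j\ne0$. It follows that $\zeta$ is real and even, and that $\epsilon_j$ is odd.

For distinct $j,l\ge1$, the derivative $\partial_l\partial_j\kappa$ is locally bounded, by Proposition 5.1(a) and Step 3. Now $E_j\kappa'=-\epsilon_jA_jm$, where $m$ is locally Lipschitz in $(t_0,\tau)$, and near any given $\tau$ we can choose $t_0$ with $A_jm\neq0$. So $\partial_l\epsilon_j$ is locally bounded. Since $\epsilon_j=\pm1$, it is zero, and $\epsilon_j$ depends only on $\tau_j$.

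For each fixed $m\in U$, the field $\epsilon_jA_jm$ is a gradient in $\tau_j$. If $A_jm\neq0$, the distribution $\partial_j\epsilon_j$ is therefore parallel to $A_jm$. If $A_j$ had rank at least two, the odd function $\epsilon_j$ would be constant. So $A_j$ has rank one. Since $E_j\kappa'$ takes its values in the complexified range of $A_j$, nondegeneracy forces $W_j=\R v_j$. Writing $A_jm=\<c_j,m\>v_j$, we obtain
$$\zeta(\tau)=\sum_j\psi_j(\tau_j)c_j,\qquad\psi_j\mbox{ even},\quad\psi_j(0)=0,\quad\psi_j'=\epsilon_j .$$

To identify $c_j$, let $x_j$ be the coordinate along $v_j$ and apply (\ref{sys}) to $r=\ell x_j$, with $\ell\in U^*$. This gives
$$-i\epsilon_j\<\ell,\mathbb V(m)c_j\>=(Tr)\Bigl(im-\sum_l\epsilon_l\<c_l,m\>v_l\Bigr).$$
Each pattern of signs occurs on a set of positive measure. The identity therefore holds for all patterns and all $m$. When $\<c_j,m\>=0$, the right side does not involve $\epsilon_j$. Hence
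\begin{equation}\label{div}
\<c_j,m\>=0\quad\Longrightarrow\quad\mathbb V(m)c_j=0 .
\end{equation}
Write $c_j=\sum\lambda_lu_l$ in a Jordan frame $(u_l)$ of $U$. If two of the $\lambda_l$ were nonzero, some invertible $m=\sum\mu_lu_l$ would be orthogonal to $c_j$. Then $\mathbb V(m)$ would be invertible, contradicting (\ref{div}). So $c_j$ is a multiple of one idempotent, say $u_1$.

Suppose that the simple factor containing $u_1$ also contains $u_2$, and take $m\neq0$ in the Peirce space $U_{12}$. Then $\<u_1,m\>=0$ and $m^2=\frac12\|m\|^2(u_1+u_2)$ (F.-K., Proposition IV.1.4). Thus $\mathbb P(m)u_1=\frac12\|m\|^2u_2\ne0$, again contradicting (\ref{div}). We conclude that $c_j=\lambda_je_\alpha$ for some one-dimensional factor $U_\alpha$ and some $\lambda_j\neq0$.

On the $\tau_j$ axis, (\ref{rep}) reads $\varphi=(1+\lambda_j\psi_j)^{-s_\alpha}$, and $|\varphi|\le1$ gives $\lambda_j\psi_j\ge0$. So $\zeta$ takes its values in $\overline\Omega$. If $J$ were bounded, (\ref{rep}) would extend by continuity to $\overline J$, with $-\zeta$ still in $\mathcal T$. Then $\overline J\subset O$, contradicting the maximality of $J$. Hence $J=W^*$.

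Rescale the $v_j$ and change the signs of the $\psi_j$ so that $\lambda_j=1$. Let $V_\alpha$ be the sum of $U_\alpha$ and of the lines $W_j$ attached to it. Then $\varphi$ is a product of Wishart transforms and of functions of the form (\ref{gc}). It has no zero, so (\ref{four}) gives $\varphi_X=\varphi^a$ and $\varphi_Y=\varphi^{1-a}$ everywhere. Finally, the identity
$$(1-it_0+\psi_j(\tau_j))^{-p}=\frac1{\Gamma(p)}\int_0^\infty e^{it_0g}\,e^{-g\psi_j(\tau_j)}\,g^{p-1}e^{-g}\,dg$$
shows that $e^{-g\psi_j}$ is a conditional characteristic function for almost every $g$. By continuity it is a characteristic function for every $g>0$. So $\psi_j\in\mathcal C$, and 2 is proved.

If $X$ is irreducible there is one block. In case (W) the Laplace transforms exist, and the values of $k$, $b_i$ and $\Q_i$ are those of Letac and Weso{\l}owski (2011). In case (C), the first coordinate of $S$ has a density, and given it the other coordinates are independent with infinite supports. So no nonzero polynomial vanishes on the support of $S$. The operator $B$ is therefore unique, and it is the one computed at the start of the proof. $\square$

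\head{Proof of Theorem 3.2, part 1.} We have
$$\sum_{2^j\le|z|<2^{j+1}}|z|^2p_z^2\le4^{j+1}\Pr(|X|\ge2^j-\sqrt n)^2 .$$
So (\ref{tail}) implies that $X$ is tame, and likewise $Y$. Suppose that a block of type (C) occurs. Then some coordinate $\xi$ of $X$ is symmetric, with characteristic function $\chi=(1+\psi)^{-p}$ for some $\psi\in\mathcal C$. Let $\xi'$ be an independent copy, and put $x=|\xi|$ and $y=|\xi'|$. Let $\gamma_\rho$ be the centred Gaussian law with variance $\rho^2$. Lemma 3.3 and symmetry give
$$\int\chi'(t)^2\gamma_\rho(dt)=-\E\bigl(\xi\xi'e^{-\rho^2(\xi+\xi')^2/2}\bigr)=\tfrac12\E\Bigl(xy\bigl(e^{-\rho^2(x-y)^2/2}-e^{-\rho^2(x+y)^2/2}\bigr)\Bigr).$$
As $\rho\to0$ the left side tends to $p^2$, since $|\psi'|=1$. The integrand on the right tends to $0$. It is at most $2y^2$ if $y\le x\le2y$, and at most $2\rho^2x^2y^2e^{-\rho^2x^2/8}\le Cy^2$ if $x>2y$. So it is dominated by $C\min(x,y)^2$, which is integrable by (\ref{tail}). The right side thus tends to $0$, a contradiction. $\square$

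\vspace{2mm}\noindent Part 2 is proved in Section 7.

\section{Comments}

\begin{enumerate}
\item Gamma--Cauchy laws are irreducible. Indeed, a splitting of $X$ would also split $Y$, and would give a nonzero quadratic form with regression constant $a^2$. But the only constants are $b_1>a^2$ and $b_2=a$. These laws occupy exactly the case $b_i=a$, which Letac and Weso{\l}owski rule out by using the Laplace transform. In particular, if no $b_i$ equals $a$, then every tame nondegenerate solution is a product of Wishart laws.

\item Besides $|t|$, the class $\mathcal C$ contains the triangular wave
$$\operatorname{dist}(t,2\pi\mathbb Z)=\frac4\pi\sum_{j=1,3,5,\ldots}\frac{1-\cos jt}{j^2}$$
and its rescalings $\psi(ct)/c$, $c>0$. The corresponding coordinates take values in a lattice. The wave agrees with $|t|$ near $0$, which is why Step 6 has to be global. We do not know whether $\mathcal C$ has other elements. Theorem 3.1 reduces the tame problem to this question on the line, and Theorem 3.2 does not depend on the answer.

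\item The proof that 1 implies 2 uses only that $\Q=\mathcal N\oplus\mathcal R$. It therefore covers $\E(q(X)|S)=(Bq)(S)$ for any endomorphism $B$ of $\Q$ such that $B-aI$ and its square have the same kernel.

\item The atomic solutions of Theorem 3.2 are not tame, since the laws in Theorem 3.1 have no atoms. So tameness cannot be deleted from Theorem 3.1. Taking $\omega(R)=1/(R\sqrt{\log R})$ for large $R$, we see that even $\Pr(|X|>R)=o(1/R)$ does not force Wishart laws. By part 1, a bound $O(R^{-1}(\log R)^{-\beta})$ on both tails does so when $\beta>\frac12$.
\end{enumerate}

\section{The spaces $\mathcal N$ and $\mathcal R$: the projection $\Pi$}

We keep the notation of Steps 1 and 2, and the pairing between $\Q$ and $S^2V$. The range $\mathcal M$ of $\Pi^*$ is the annihilator of $\mathcal R$. Properties (P1) and (F) give $\Pi^*(x^2)\ge0$ for $x\in K\cup L$, and (P2) gives $\mathcal M\subset S^2L$. An endomorphism $E$ of $V$ acts on $S^2V$ by $E\cdot(xy)=(Ex)(Ey)$, and this action preserves positivity.

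\head{Proposition 5.1} There is a splitting $V=U\oplus W_1\oplus\cdots\oplus W_\nu$, with $\nu\ge0$, nonzero subspaces $W_j\subset L$ and projections $E_0,\ldots,E_\nu$, which has the following properties.
\begin{itemize}
\item[(a)] $\mathcal M\subset S^2U\oplus S^2W_1\oplus\cdots\oplus S^2W_\nu$. Equivalently, $(\ell\circ E_j)(\ell'\circ E_l)\in\mathcal R$ for all $\ell,\ell'\in V^*$ and $j\ne l$.
\item[(b)] Every nonzero real common zero of the forms in $\mathcal R$ lies in some $W_j$.
\item[(c)] For $j\ge1$ we have $E_j\cdot\Pi^*(x^2)=(E_jx)^2+\Phi_j(E_0x)$, where $\Phi_j:U\to S^2W_j$ is quadratic and $\Phi_j\ge0$ on $E_0K$.
\end{itemize}

\head{Proof.} The set of nonzero common zeros is $Z=\{v\neq0;\ v^2\in\mathcal M\}$, and it lies in $L$. If $Z$ is empty, take $U=V$. Otherwise fix $v\in Z$.

If $\ell(v)=0$, the form $\Pi(\ell^2)$ is nonnegative on $K$ and vanishes at $v$. By (F), $\Pi(\ell^2)(v,y)=0$ for all $y$. So $\Pi^*(vy)$ vanishes on the hyperplane $v^\perp$, and
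$$\Pi^*(vy)=v\,(E_vy)$$
for some linear map $E_v$. Since $\Pi^*$ is a projection, so is $E_v$. Its range is $W_v=\{y;\ vy\in\mathcal M\}$, which contains $v$ and lies in $L$.

For $x\in K\cup L$ and real $\lambda$, we have $\Pi^*((x+\lambda v)^2)=\Pi^*(x^2)+2\lambda v(E_vx)+\lambda^2v^2\ge0$. Evaluate this at $\ell$ with $\ell(v)\ne0$ and minimize in $\lambda$. By continuity in $\ell$, we get $\Pi^*(x^2)\ge(E_vx)^2$. Summing such inequalities gives
\begin{equation}\label{kad}
\Pi^*M\ge E_v\cdot M\qquad\mbox{for all }M\in S^2L\mbox{ with }M\ge0 .
\end{equation}
Let $M\in\mathcal M$ with $M\ge0$. In the splitting $V=W_v\oplus\ker E_v$, the form $M-E_v\cdot M$ is nonnegative and has a zero component in $S^2W_v$. So its mixed component vanishes. The nonnegative forms $\Pi^*(x^2)$, $x\in K$, span $\mathcal M$. Therefore
\begin{equation}\label{block}
\mathcal M\subset S^2W_v\oplus S^2\ker E_v .
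\end{equation}

Now let $w\in Z$. Applying (\ref{block}) to $w^2$ shows that $w\in W_v$ or $w\in\ker E_v$. Applying it to $wy$, with $y\in W_w$, shows that $W_w\subset W_v$ in the first case and $W_w\subset\ker E_v$ in the second. The relation $w\in W_v$ is symmetric in $v$ and $w$, so $W_w=W_v$ in the first case.

Choose one projection $E_v$ for each of the distinct spaces $W_v$. The product of any two of these projections is zero, so there are finitely many, say $E_1,\ldots,E_\nu$. Put $E_0=I-\sum_{j\geq1} E_j$ and $U=E_0V$. Then (b) is clear and (a) follows from (\ref{block}).

For (c), put $\Phi_j(x)=E_j\cdot\Pi^*(x^2)-(E_jx)^2$. Since $\Pi^*(x^2)\geq(E_jx)^2$ on $K$, we have $\Phi_j\ge0$ on $K$. Let $y\in W_l$ with $l\geq1$. The form $M=\Pi^*(y^2)-y^2$ lies in $S^2L$, is nonnegative by (\ref{kad}), and satisfies $\Pi^*M=0$. By (\ref{kad}) again, $E_j\cdot M=0$, that is, $\Phi_j(y)=0$. Applying (F) to the forms $x\mapsto\Phi_j(x)(\ell)$, we see that $\Phi_j(x)$ depends only on $E_0x$. $\square$

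\section{Regularity of the characteristic function}

The operators $r(\partial)$, $r\in\mathcal R$, need not form an elliptic system. They do control the derivatives $E_0\varphi'$, and by (\ref{slave}) these control the others. The smallness needed to start the argument comes from the fact that $\varphi$ is the transform of a finite measure.

\head{Proposition 6.1} Let $\mathcal R$ and the splitting of $V$ satisfy (a) and (b) of Proposition 5.1. Let $\varphi\in H^1_{\rm loc}$ be the characteristic function of $S$. Suppose that, locally on $\{\varphi\ne0\}$, each $r(\partial)\varphi$ with $r\in\mathcal R$ is a function and
$$|r(\partial)\varphi|\le C|\varphi'|^2,\qquad|\varphi'|\le C|E_0\varphi'| .$$
Then on $\{\varphi\neq0\}$ the function $\varphi$ is locally Lipschitz, and $E_0\varphi'\in W^{1,p}_{\rm loc}$ for every $p<\infty$.

\head{Proof.} Let $(r_l)$ be a basis of $\mathcal R$. We claim that
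\begin{equation}\label{symb}
E_0x=\sum_l\alpha_l(x)r_l(x),
\end{equation}
with $U$-valued functions $\alpha_l$ which are smooth on $V\setminus\{0\}$ and homogeneous of degree $-1$. Near a point where some $r_l\neq0$, divide by $r_l$. By (b), any other point $v\ne0$ lies in some $W_j$. Choose $\ell=\ell\circ E_j$ with $\ell(v)\neq0$. By (a), the coordinates of $\ell(x)E_0x$ belong to $\mathcal R$, and near $v$ we divide by $\ell$. A partition of unity on the sphere gives (\ref{symb}). In particular $|E_0x|^2\le C\sum|r_l(x)|$.

Let $\mathbb B_\theta$ be the ball of radius $\theta$ centred at $0$ in $V^*$. Fix $\chi\in C_c^\infty(\mathbb B_1)$ equal to $1$ on $\mathbb B_{1/2}$. Let $t_*$ range over a compact subset of $\{\varphi\ne0\}$ and let $\rho>0$ be small. All estimates below are uniform in $t_*$. Put
$$u(t)=\varphi(t_*+\rho t),\qquad\mathcal E=\mathcal E(t_*,\rho)=\int_{\mathbb B_1}|u'|^2,\qquad f=\chi\,(u-\bar u),$$
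where $\bar u$ is the mean of $u$ on $\mathbb B_1$. By Poincar\'e's inequality, $\|f\|_{H^1}\le C\sqrt{\mathcal E}$, and
$$r_l(\partial)f=F_l+G_l,\qquad F_l=\chi\, r_l(\partial)u,\qquad\|F_l\|_1\le C\mathcal E,\qquad\|G_l\|_2\le C\sqrt{\mathcal E},$$
where $G_l$ vanishes outside $\mathbb B_1\setminus\mathbb B_{1/2}$. The Fourier transform of $\chi(t)(e^{i\<t,y\>}-1)$ has $L^1$ norm at most $C\min(1,|y|)$. Therefore
$$\|\hat f\|_1\le\varepsilon(\rho):=C\,\E\min(1,\rho|S|),\qquad\varepsilon(\rho)\to0\mbox{ as }\rho\to0 .$$
We have $|E_0x|^2|\hat f|\le C(\mathcal E+\sum|\hat G_l|)$. Multiply by $|\hat f|$ and integrate. Using first $|\hat G_l|\le C\sqrt{\mathcal E}$, and then the Cauchy--Schwarz inequality on $\{|x|>M\}$, we get
\begin{equation}\label{two}
\|E_0f'\|_2^2\le C\varepsilon(\rho)(\mathcal E+\sqrt{\mathcal E}),\qquad\int_{|x|>M}|E_0x|^2|\hat f|^2dx\le C\Bigl(\varepsilon(\rho)+\frac1M\Bigr)\mathcal E .
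\end{equation}
Since $|u'|\le C|E_0u'|$, the first bound gives $\mathcal E(t_*,\rho/2)\le C\varepsilon(\rho)(\mathcal E(t_*,\rho)+1)$. By iteration, $\mathcal E(t_*,\rho)\to0$ uniformly as $\rho\to0$.

By (\ref{symb}), $E_0f'=\sum\Gamma_l*(F_l+G_l)$, where the kernels $\Gamma_l$ are smooth away from $0$ and homogeneous of degree $1-n$. Put $w=\sum\Gamma_l*G_l$ and $z=\sum\Gamma_l*F_l$. Then on $\mathbb B_{1/4}$,
\begin{equation}\label{wz}
E_0u'=w+z,\qquad|w|+|w'|\le C\sqrt{\mathcal E},\qquad\int_{\mathbb B_{1/4}}|z|\le C\mathcal E .
\end{equation}
Let $\theta\le1/4$. Where $|z|\le\sqrt{\mathcal E}$, we have $|E_0u'|^2\le C\mathcal E$. The rest of $\mathbb B_\theta$ has measure at most $C\sqrt{\mathcal E}$. On that set we split $E_0f'$ at frequency $M$. The low part is bounded by $CM^{n/2}\sqrt{\mathcal E}$, and the high part is controlled by (\ref{two}). Hence
$$\int_{\mathbb B_\theta}|u'|^2\le C\mathcal E\Bigl(\theta^n+M^n\sqrt{\mathcal E}+\varepsilon(\rho)+\frac1M\Bigr).$$
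Choose $M=\theta^{-n}$. For all $\rho$ below a bound depending on $\theta$, we obtain $\mathcal E(t_*,\theta\rho)\le C\theta^2\mathcal E(t_*,\rho)$, with $C$ independent of $\theta$. Taking $\theta$ small and iterating gives $\mathcal E(t_*,\rho)\le C_\delta\rho^{2-\delta}$ for every $\delta>0$.

Now use (\ref{wz}) with $\theta=\rho^{1/(n+1)}$ and $\delta<1/(n+1)$. The mean oscillation of $E_0\varphi'$ on the ball with centre $t_*$ and radius $\theta\rho$ is at most
$$C\rho^{-1}\bigl(\theta\sqrt{\mathcal E}+\theta^{-n}\mathcal E\bigr)\le C\rho^{1/(n+1)-\delta}.$$
By Campanato's criterion (Giaquinta (1983), Chapter III), $E_0\varphi'$ is locally H\"older continuous. So $\varphi'$ is locally bounded, and $F_l$ and $G_l$ are bounded. The coordinates of $x\otimes\alpha_l(x)$ are smooth and homogeneous of degree $0$, so they are $L^p$ multipliers for $1<p<\infty$ by Mihlin's theorem. Then (\ref{symb}) gives $E_0f'\in W^{1,p}$. $\square$

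\section{Atomic solutions beyond the threshold}

We prove part 2 of Theorem 3.2. Identify $V$ with $\R^n$. Take $\Q_k=\R|x|^2$, split the traceless forms into $k-1$ nonzero subspaces $\Q_1,\ldots,\Q_{k-1}$, and choose any distinct $b_1,\ldots,b_{k-1}$. Define the symmetric matrix $M(s)$ by $\ell^TM(s)\ell=B(\ell^2)(s)$, with $B=b_i$ on $\Q_i$. Then $M(s)$ is the sum of $b_k|s|^2I/n$ and of a quadratic term which does not depend on $b_k$. We take $b_k$ larger than the other constants, and so large that $M(s)\ge4|s|^2I$.

For a summable weight $w\ge0$ on $V$, define the defect
$$\Delta_w(s)=\sum_{x+y=s}w(x)w(y)\Bigl(M(s)-\tfrac12(xx^T+yy^T)\Bigr).$$
Let $X$ and $Y$ be independent with law proportional to $w$. If the sums converge and $\Delta_w=0$, then $\E(XX^T|S)=M(S)$. By symmetry $\E(X|S)=S/2$. So (\ref{reg}) holds.

Say that $x$ has \emph{level} $j$ if $4^j\le|x|\le2\cdot4^j$. If $x=y$, or if $|y|\le|x|/2$, then $\frac12(xx^T+yy^T)\le4|x+y|^2I$. So the term of $\Delta_w$ coming from such a pair is positive semidefinite. This covers any two points of different levels, and any pair containing $0$.

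Put $c_j=\omega(2\cdot4^j)-\omega(2\cdot4^{j+1})$. The divergence of the integral means that the sequence $4^j\omega(2\cdot4^j)$ is not square summable. This sequence equals $\sum_{l\ge0}4^{-l}\cdot4^{j+l}c_{j+l}$. By Young's inequality,
\begin{equation}\label{dv}
\sum_j16^jc_j^2=\infty .
\end{equation}

\topic{One correction.} Suppose that $w$ has finite support and that $\Delta_w\ge0$ everywhere. Fix a point $s$ and a number $\delta>0$. Write $\Delta_w(s)=\sum_l\lambda_lv_lv_l^T$, with unit vectors $v_l$ and $\lambda_l\ge0$. Take $j_0$ larger than all levels used so far, with $4^{j_0}>2|s|$, and put $N_j=\frac32\,4^j$. By (\ref{dv}) there are disjoint finite sets $I_l$ of integers $j\ge j_0$, and numbers $0\le w_j\le c_j$, such that
$$2\sum_{j\in I_l}w_j^2N_j^2=\lambda_l .$$
For $j\in I_l$, add mass $w_j$ at each of the two points $s/2\pm N_jv_l$. Both have level $j$. These two points together contribute
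$$2w_j^2\bigl(M(s)-\tfrac14ss^T-N_j^2v_lv_l^T\bigr)$$
to the defect at $s$. Every other new pair contributes a positive semidefinite term, at a point of norm at least $4^{j_0}/2>|s|$. So the new defect is nonnegative everywhere, and at $s$ it equals
$$2\sum_jw_j^2\,\bigl(M(s)-\tfrac14ss^T\bigr).$$
Since $2\sum w_j^2\le16^{-j_0}\sum\lambda_l$, this has norm at most $\delta$ if $j_0$ is large enough.

\topic{The limit.} Start with unit masses at $0$ and at $4^je_j$, $j=1,\ldots,n$, where $(e_j)$ is the canonical basis. The defect is then nonnegative. At stage $N$, let $A_N$ be the current support, and correct the points of the finite set $A_N+A_N$ one after another, with $\delta=1/N$. Each level is used at most once. So the weights increase to a weight $w$ of total mass at most $n+1+2\sum c_j<\infty$. For large $R$,
$$\sum_{|x|>R}w(x)\le2\sum_{j:\ 2\cdot4^j>R}c_j\le2\omega(R).$$

Fix $s$. Along the construction, the numbers $\sum_{x+y=s}w(x)w(y)$ increase to a finite limit. The matrices $\sum_{x+y=s}w(x)w(y)xx^T$ also increase, and they stay bounded because the defect is nonnegative. Hence the defect at $s$ converges to $\Delta_w(s)$, given by convergent sums. If $s$ is a sum of two atoms of $w$, it is corrected at every sufficiently late stage, so $\Delta_w(s)=0$. For other $s$ there is nothing to prove. Thus (\ref{reg}) holds. The initial atoms ensure that no nonzero quadratic form vanishes on the support of $S$, so the number $k$ is determined by the law.

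It remains to check irreducibility. The set $A$ of atoms spans $V$ affinely. It is infinite, since otherwise $X$ would be tame and Theorem 3.1 would apply. By construction, for each $R$ only finitely many pairs of distinct atoms are within distance $R$ of each other. If $X$ were reducible, $A$ would be a product $A'\times A''$ of two sets with at least two points each, one of them infinite. Some nonzero difference would then occur infinitely often, which is impossible. $\square$

\section{References}

\refitem\textsc{Ball, J. M. and James, R. D.} (1987) `Fine phase mixtures as minimizers of energy.' \textit{Arch. Rational Mech. Anal.} \textbf{100}, 13--52.

\refitem\textsc{Bryc, W. and Letac, G.} (2013) `Meixner matrix ensembles.' \textit{J. Theoret. Probab.} \textbf{26}, 107--152.

\refitem\textsc{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.

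\refitem\textsc{Casalis, M. and Letac, G.} (1996) `The Lukacs--Olkin--Rubin characterization of Wishart distributions on symmetric cones.' \textit{Ann. Statist.} \textbf{24}, 763--786.

\refitem\textsc{Catrina, F., Derdzinski, A. and Stan, A. I.} (2026) `Explicit descriptions of all 1-Meixner random vectors.' arXiv:2610.15226.

\refitem\textsc{Christ, M.} (2005) `Nonuniqueness of weak solutions of the nonlinear Schr\"odinger equation.' arXiv:math/0503366.

\refitem\textsc{Effros, E. G. and St{\o}rmer, E.} (1979) `Positive projections and Jordan structure in operator algebras.' \textit{Math. Scand.} \textbf{45}, 127--138.

\refitem\textsc{Faraut, J. and Kor\'anyi, A.} (1994) \textit{Analysis on Symmetric Cones.} Oxford University Press.

\refitem\textsc{Giaquinta, M.} (1983) \textit{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.} Princeton University Press.

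\refitem\textsc{Gilbarg, D. and Trudinger, N. S.} (1983) \textit{Elliptic Partial Differential Equations of Second Order}, second edition. Springer, Berlin.

\refitem\textsc{Hoyle, E.} (2010) \textit{Information-based models for finance and insurance.} Ph.D. thesis, arXiv:1010.0829.

\refitem\textsc{Kadison, R. V.} (1952) `A generalized Schwarz inequality and algebraic invariants for operator algebras.' \textit{Ann. of Math.} \textbf{56}, 494--503.

\refitem\textsc{Laha, R. G. and Lukacs, E.} (1960) `On a problem connected with quadratic regression.' \textit{Biometrika} \textbf{47}, 335--343.

\refitem\textsc{Lemari\'e-Rieusset, P. G.} (2025) `Highly singular (frequentially sparse) steady solutions for the 2D Navier--Stokes equations on the torus.' \textit{J. Funct. Anal.} \textbf{288}.

\refitem\textsc{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.

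\refitem\textsc{Letac, G. and Weso{\l}owski, J.} (2008) `Laplace transforms which are negative powers of quadratic polynomials.' \textit{Trans. Amer. Math. Soc.} \textbf{360}, 6475--6496.

\refitem\textsc{Letac, G. and Weso{\l}owski, J.} (2011) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' \textit{Bull. Soc. Math. France} \textbf{139}, 129--144. Theorem numbers refer to arXiv:1004.3148.

\refitem\textsc{Lukacs, E.} (1955) `A characterization of the gamma distribution.' \textit{Ann. Math. Statist.} \textbf{26}, 319--324.

\refitem\textsc{Olkin, I. and Rubin, H.} (1962) `A characterization of the Wishart distribution.' \textit{Ann. Math. Statist.} \textbf{33}, 1272--1280.

\end{document}
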